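# Sharp bandwidth thresholds for efficient estimation in regression models with Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a continuous time regression whose noise is a Brownian motion plus a fixed pure jump Lévy process. We ask how many Fourier coefficients of the observations are needed to attain the Pinsker bound of the model without jumps. Let $n_*$ be the number used by the Pinsker estimate. For ellipse coefficients proportional to $j^\alpha$, the answer is $(1+\alpha)^{1/\alpha}n_*$. For the coefficients $e^{2\kappa j^\alpha}$, $0<\alpha<1$, the number of additional Fourier coefficients must grow faster than $n_*^{\max(2/3,\,1-\alpha)}$. These conditions are sufficient for every square integrable jump process, whose law need not be known. They are necessary under mild conditions on the small jumps. We also compute exact minimax constants when the conditions fail, and we apply the results to multi-path channels.

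**Keywords** Regression model · Lévy process · Asymptotic efficiency · Pinsker constant · Impulse noise · Guard band

## 1 Introduction

### 1.1 Problem

We deal with the regression model
$$dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad \xi_t=W_t+z_t,\qquad 0\le t\le1, \tag{1}$$
where $W$ is a standard Brownian motion and $z$ is an independent centred pure jump Lévy process. Let $\varphi_1=1$, $\varphi_{2k}=\sqrt2\cos2\pi kt$, $\varphi_{2k+1}=\sqrt2\sin2\pi kt$. The unknown signal lies in the ellipse
$$\Theta=\Big\{S=\sum_j\theta_j\varphi_j:\ \sum_j a_j\theta_j^2\le\mathbf r\Big\}. \tag{2}$$

The receiver has a finite bandwidth: it records only $\widehat\theta_j=\int_0^1\varphi_j\,dy_t$ for $j\le N$, where $N=2n+1$. For a set of signals $\mathcal C$ we write
$$\mathcal R(\widehat S,S)=\mathbf E_S\int_0^1(\widehat S-S)^2dt,\qquad \mathcal R_N(\mathcal C)=\inf_{\widehat S}\sup_{S\in\mathcal C}\mathcal R(\widehat S,S).$$
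The infimum is over all measurable functions of $\widehat\theta_1,\dots,\widehat\theta_N$.

When $z=0$, the minimax risk is asymptotically the Pinsker bound $\mathbf D_{*,\varepsilon}$, and a linear estimate attains it with $n_*$ coefficients (see Sect. 2). Our goal is to find for which $N=N_\varepsilon\ge n_*$ the jumps cost nothing, i.e.
$$\Upsilon_\varepsilon(N):=\mathcal R_N(\Theta)/\mathbf D_{*,\varepsilon}\to1\qquad\text{as }\varepsilon\to0. \tag{3}$$

### 1.2 Motivations

Pchelintsev et al. (2022) extended the theorem of Pinsker (1980) to the model (1), for power and exponential coefficients $a_j$, assuming that the jump part of the noise vanishes in the limit. They justify this assumption by deleting the large jumps from the trajectory, as in Beltaief et al. (2020). The deletion uses the whole trajectory, that is, infinitely many Fourier coefficients, although the estimate itself uses only $n_*$ of them. It is natural to ask how many are really needed.

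The existing efficiency theory does not answer this. The risk of a linear estimate depends on the noise only through its variance, and so does the sharp robust bound of Beltaief et al. (2020). Jump filters for discrete data (see, for example, Gloter et al. 2018) work with increments, each of which is rarely hit by a large jump. Here every jump enters every observation.

In communication theory, impulses have been cancelled with the help of unused frequencies since Wolf (1983); see also Al-Naffouri et al. (2014). To our knowledge, sharp minimax thresholds have not been obtained for such methods. Moreover, the class (2) has no unused frequencies.

### 1.3 Main contributions

We find two obstacles to (3).

The first is *imitation*. A signal may contain impulses which coincide, on the observed band, with jumps of the noise. For power coefficients this raises the risk exactly when $\lim N/n_*<(1+\alpha)^{1/\alpha}$. The corresponding prior is the sum of a Gaussian prior and a Lévy process.

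The second is *ambiguity*. If the signal masks the first $q$ coefficients, then $m$ further frequencies locate a jump to within $m^{-3/2}$, while its cancellation requires an accuracy $o(1/q)$. This leads to the scale $q^{2/3}$. For exponential coefficients the two obstacles exchange roles at $\alpha=1/3$.

We construct nonlinear estimates which show that there are no other obstacles, and which attain the exact constants in Theorems 1, 4 and 5.

Several ingredients are classical. The rate $m^{-3/2}$ is that of frequency estimation (Walker 1971). The ambiguity of the carrier phase is known in delay estimation (Weiss and Weinstein 1983). The conditional mean is linear when the law of the signal is a convolution power of that of the noise (see Akyol et al. 2012). Conditioning on jumps in a Bayesian lower bound is used by Pchelintsev et al. (2022).

### 1.4 Organization of the paper

Section 2 lists the conditions and Sect. 3 defines the estimates. The main results are in Sect. 4, and multi-path channels are treated in Sect. 5. Sections 6 and 7 concern the priors, and Sect. 8 the risks of the estimates. The theorems are proved in Sect. 9. The Appendix contains four lemmas, which do not depend on the other results.

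## 2 Main conditions

The Lévy measure $\Pi$ of $z$ does not depend on $\varepsilon$, and
$$0<\sigma^2=\int x^2\,\Pi(dx)<\infty .$$
Let $\Pi_\varrho$ be its restriction to $[-\varrho,\varrho]$ and $\sigma_\varrho^2=\int x^2\,\Pi_\varrho(dx)$. Some lower bounds use one of the following conditions.

$\mathbf B_1$) *$\sigma_\varrho>0$ for every $\varrho>0$.*

$\mathbf B_2$) *$\limsup_{\varrho\to0}\sigma_\varrho/\varrho=\infty$.*

Both hold, for example, if $\Pi$ has a density of order $|x|^{-1-\beta}$ near zero, $0<\beta<2$.

Recall the Pinsker quantities
$$n_*=\max\Big\{l:\sum_{j\le l}(\sqrt{a_la_j}-a_j)\le\frac{\mathbf r}{\varepsilon^2}\Big\},\qquad \mathbf D_{*,\varepsilon}=\varepsilon^2\sum_{j\le n_*}\Big(1-\frac{\sqrt{a_j}}{\mu}\Big), \tag{4}$$
where $\mu=(\varepsilon^{-2}\mathbf r+\sum_{j\le n_*}a_j)/\sum_{j\le n_*}\sqrt{a_j}\ge\sqrt{a_{n_*}}$. We consider two families of coefficients:
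$$a_j=\mathbf a_*j^\alpha,\qquad \mathbf a_*>0,\ \alpha>0, \tag{5}$$
$$a_j=e^{2\kappa j^\alpha},\qquad \kappa>0,\ 0<\alpha<1. \tag{6}$$

For both families and $z=0$, the minimax risk based on the whole trajectory is $(1+o(1))\mathbf D_{*,\varepsilon}$ (Pinsker 1980; Pchelintsev et al. 2022, Theorems 3–5). Revealing $z$ reduces (1) to this case. Hence, for every $\Pi$ and every choice of $N$,
$$\liminf_{\varepsilon\to0}\Upsilon_\varepsilon(N)\ge1. \tag{7}$$

## 3 Estimation procedures

For $k\in\mathbb Z$ put
$$Y_k=\varepsilon^{-1}\int_0^1e^{-2\pi\mathrm ikt}dy_t=f_k+g_k+Z_k ,$$
where the three terms come from $S$, $W$ and $z$. The data are $(Y_k)_{|k|\le n}$, and an estimate $\widehat f$ of $f$ gives the estimate $\varepsilon\sum_k\widehat f_ke^{2\pi\mathrm ikt}$ of $S$. A unit jump at time $t$ contributes the vector $\mathbf u(t)=(e^{-2\pi\mathrm ikt})_k$.

For finitely supported weights $w_k\ge0$ we set
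$$|w|=\sum_kw_k,\qquad\langle V,V'\rangle_w=\sum_kw_kV_k\overline{V_k'},\qquad T_wV(t)=\frac{\langle V,\mathbf u(t)\rangle_w}{|w|},$$
and $\|V\|_w^2=\langle V,V\rangle_w$. The subscript $N$ stands for the weights $\mathbf 1_{\{|k|\le n\}}$, and similarly for any other odd integer.

Given a large integer $m$, let
$$L=\lfloor m^{1/4}\rfloor,\qquad I_l=[(l-1)/L,\ l/L-L^{-2}],\quad 1\le l\le L .$$
We call the $I_l$ *cells*. The *$w$-peak* $\tau_l$ is the smallest maximizer of $|T_wY|$ on $I_l$.

### 3.1 Wide band procedure

Assume (5) and $N/n_*\to\lambda\in[1,\infty)$. Put $\Lambda=\lambda(2+\alpha)/\alpha$ and
$$F(\lambda,\sigma^2)=\max_{0\le h\le(\Lambda\lambda^\alpha)^{-1}}\Big\{(1-\Lambda\lambda^\alpha h)^{\frac1{1+\alpha}}+\Lambda\frac{h\sigma^2}{h+\sigma^2}\Big\}. \tag{8}$$
The function in braces is strictly concave. Let $h_*$ be its maximizer, which is not the right endpoint, and set
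$$v=(1-\Lambda\lambda^\alpha h_*)^{\frac1{1+\alpha}},\qquad\omega=\frac{h_*}{h_*+\sigma^2},\qquad\bar b^2=\frac{(\lambda/v)^\alpha}{1+\alpha}.$$
The derivative at $h_*$ equals $\Lambda((1-\omega)^2-\bar b^2)$. Therefore
$$(1-\omega)^2\le\bar b^2,\quad\text{with equality if }h_*>0. \tag{9}$$
The derivative at zero shows that $h_*=0$, i.e. $F=1$, if and only if
$$\lambda\ge\lambda_*:=(1+\alpha)^{1/\alpha}.$$

Put $b_k=(2|k|/(vn_*))^{\alpha/2}$ and $\gamma_k=(1-b_k)_+$. We use two weight sequences supported on $|k|\le n$:
$$w'_k=b_k^2,\qquad w''_k=1-\gamma_k .$$
Take $m=N$, let $\tau_l$ be the $w'$-peaks, and put $s_l=T_{w'}Y(\tau_l)\in\mathbb R$. A jump has a flat spectrum, so both filters should give it the same height. We therefore *accept* the cell $I_l$ if $|T_{w''}Y(\tau_l)-s_l|\le1/L$. The estimate $\widehat S$ is defined by
$$U=\sum_{l\text{ accepted}}s_l\,\mathbf u(\tau_l),\qquad\widehat f_k=\big(\gamma_k(Y_k-U_k)+\omega U_k\big)\mathbf 1_{\{|k|\le n\}}. \tag{10}$$
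It depends on $\Pi$ only through $\sigma^2$, and not at all if $\lambda\ge\lambda_*$.

### 3.2 Guard band procedure

Let $q=2p+1<N$ and
$$m=\min\big((N-q)/2,\ q\big),\quad J=\{p+1,\dots,p+m\},\quad M=q+m,\quad\eta=\frac\pi M\sqrt{\frac{2m^3}3}.$$
The centre of $J$ is $M/2$. Take $w=\mathbf 1_J$, let $\tau_l$ be the $w$-peaks, and write $T_wY(\tau_l)=s_le^{\mathrm i\pi\vartheta_l}$ with $s_l\ge0$ and $-1<\vartheta_l\le1$. Denoting by $\phi$ the standard normal density, we set
$$U^l=s_l\sum_{|j|\le L}(-1)^j\psi_{l,j}\,\mathbf u\Big(\tau_l-\frac{\vartheta_l+j}M\Big),\qquad\psi_{l,j}=\frac{\phi(\eta s_l(\vartheta_l+j))}{\sum_{|j'|\le L}\phi(\eta s_l(\vartheta_l+j'))}.$$
This is an average of the jumps compatible with the observed phase. The estimate $\check S$ is defined by
$$U=\sum_{l\le L}U^l,\qquad\check f_k=(Y_k-U_k)\mathbf 1_{\{|k|\le p\}}. \tag{11}$$
It does not depend on $\Pi$.

## 4 Main results

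Throughout this section $N\ge n_*$.

### 4.1 Power coefficients

**Theorem 1** *Assume (5) and $N/n_*\to\lambda\in[1,\infty)$. For every $\Pi$, the estimate (10) satisfies*
$$\limsup_{\varepsilon\to0}\frac{\sup_{S\in\Theta}\mathcal R(\widehat S,S)}{\mathbf D_{*,\varepsilon}}\le F(\lambda,\sigma^2).$$
*The constant is sharp. Given $\sigma^2$ and $\delta>0$, there is $\varrho>0$ such that*
$$\liminf_{\varepsilon\to0}\Upsilon_\varepsilon(N)\ge F(\lambda,\sigma^2)-\delta$$
*for every $\Pi$ carried by $[-\varrho,\varrho]$ with second moment $\sigma^2$.*

**Theorem 2** *Under the same assumptions, if $\lambda\ge(1+\alpha)^{1/\alpha}$, then (3) holds for every $\Pi$ and is attained by the estimate (10). If $\lambda<(1+\alpha)^{1/\alpha}$ and $\mathbf B_2$) holds, then $\liminf_{\varepsilon\to0}\Upsilon_\varepsilon(N)>1$.*

**Remark 1** For the best linear estimate the normalized risk tends to $(1+\sigma^2)^{\alpha/(1+\alpha)}$, whatever $\lambda$ is. If $\alpha=2$ and $\sigma^2=1$, this is about $1.59$, whereas $F(1,1)\approx1.20$ and $F(\sqrt3,1)=1$.

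### 4.2 Exponential coefficients

Here we use the estimate (11) with the odd number $q\in\{n_*,n_*+1\}$.

**Theorem 3** *Assume (6). If*
$$\frac{N-n_*}{n_*^{\max(2/3,\,1-\alpha)}}\to\infty, \tag{12}$$
*then (3) holds for every $\Pi$ and is attained by the estimate (11). Conversely, (3) implies (12), provided that $\alpha>1/3$ or $\mathbf B_1$) holds.*

To describe the critical window, we put
$$\Psi(s)=1-\int_{\mathbb R}\frac{\phi^2(u)\,du}{\sum_{j\in\mathbb Z}\phi(u+js)},\qquad G(c)=1+\int x^2\,\Psi\Big(\pi|x|\sqrt{c^3/12}\Big)\Pi(dx),$$
with $\Psi(0)=1$ and $\Psi(\infty)=0$. Then $G(0)=1+\sigma^2$, $G(\infty)=1$, and $G(c)>1$ for finite $c$.

**Theorem 4** *Assume (6) with $\alpha>1/3$, and let $(N-n_*)/n_*^{2/3}\to c\in[0,\infty]$. Then*
$$G(4^{1/3}c)\le\liminf_{\varepsilon\to0}\Upsilon_\varepsilon(N)\le\limsup_{\varepsilon\to0}\Upsilon_\varepsilon(N)\le G(c).$$
*If $\Pi$ is symmetric, then $\Upsilon_\varepsilon(N)\to G(c)$.*

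**Remark 2** All lower bounds in this paper hold for estimates which know $\Pi$.

## 5 Signal estimation in multi-path channels

In the multi-path model of Pchelintsev et al. (2022, Sect. 6), the signal belongs to $\mathcal S_q=\mathrm{span}(\varphi_1,\dots,\varphi_q)$, with no bound on the amplitudes. We regard the odd number $q$ as a known bound on the number of paths. Without jumps the minimax risk is $q\varepsilon^2$. With jumps, the ratio $\mathcal R_N(\mathcal S_q)/(q\varepsilon^2)$ still does not depend on $\varepsilon$.

**Theorem 5** *Let $q\to\infty$, $N\ge q$ and $(N-q)/q^{2/3}\to c\in[0,\infty]$. Then all limit points of $\mathcal R_N(\mathcal S_q)/(q\varepsilon^2)$ lie between $G(4^{1/3}c)$ and $G(c)$. If $\Pi$ is symmetric, the ratio tends to $G(c)$.*

Thus, for every $\Pi$, a guard band of width $o(q^{2/3})$ is asymptotically useless, and one of larger order than $q^{2/3}$ removes the whole cost of the impulses.

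## 6 Prior distributions

**The imitating prior.** Fix $\chi>0$, $\varrho>0$ and $h>\chi\sigma_\varrho^2$. Let $\zeta$ be a centred pure jump Lévy process with Lévy measure $\chi\Pi_\varrho$. Put $\zeta_j=\int_0^1\varphi_j\,d\zeta$, and write $[\zeta]$ for the sum of its squared jumps on $[0,1]$. Let $\beta_j\sim\mathcal N(0,d_j)$, $j\le N$. All these objects are independent of each other and of $\xi$. We take
$$\theta_j=\varepsilon(\beta_j+\zeta_j)\mathbf 1_{\{j\le N\}}\quad\text{under}\quad\widetilde{\mathbf P}=\mathbf P(\,\cdot\mid A_0),\qquad A_0=\{[\zeta]\le h\}. \tag{13}$$
Since $\mathbf E[\zeta]=\chi\sigma_\varrho^2<h$, the probability $\mathbf P(A_0)$ is positive. It does not depend on $\varepsilon$.

**The masking prior.** This is the uniform distribution on the cube
$$\mathcal C_q=\{S\in\mathcal S_q:\ |\theta_j|\le\varepsilon q^3,\ j\le q\}.$$

## 7 Properties of the prior distributions

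**Proposition 1** *Suppose that $N\to\infty$ and*
$$\varepsilon^2\max_{j\le N}a_j(1+d_j)\to0,\qquad\limsup_{\varepsilon\to0}\ \varepsilon^2\sum_{j\le N}a_j(d_j+h)<\mathbf r. \tag{14}$$
*Then*
$$\varepsilon^{-2}\mathcal R_N(\Theta)\ge\sum_{j\le N}\frac{d_j}{1+d_j}+NB-o(N),$$
*where*
$$B=\sigma_\varrho^2\left(\frac\chi{1+\chi}-\frac{2\varrho\sqrt{\chi(3\sigma_\varrho^2+2\varrho^2)}}{h-\chi\sigma_\varrho^2}\right).$$

*Proof* First we show that $\widetilde{\mathbf P}(S\in\Theta)\to1$ for the prior (13). By (14), the variance of $\varepsilon^2\sum a_j\beta_j^2$ tends to zero. Apply Lemma 1 to $\zeta$ with the weights $a_{2|k|+1}$, $|k|\le n$, whose sum is at most $\sum_{j\le N}a_j+a_N$. On $A_0$ it gives
$$\varepsilon^2\sum_{j\le N}a_j\zeta_j^2\le h\varepsilon^2\sum_{j\le N}a_j+o_P(1).$$
Given $\zeta$, the term $\varepsilon^2\sum a_j\beta_j\zeta_j$ is centred, with variance at most $\varepsilon^2\max_ja_jd_j\cdot\varepsilon^2\sum a_j\zeta_j^2=o_P(1)$. The claim follows from (14).

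Let $z^\varrho$ be the compensated sum of the jumps of $z$ of modulus at most $\varrho$. Let $\mathcal G$ be generated by the variables $\beta_j+\int\varphi_j\,dW$, $j\le N$, and the processes $\zeta+z^\varrho$ and $z-z^\varrho$. The data are $\mathcal G$-measurable.

Under $\mathbf P$, given $\mathcal G$, the jumps of $\zeta+z^\varrho$ belong to $\zeta$ independently with probability $\chi/(1+\chi)$. The compensators are in the same proportion. Hence
$$\zeta-\mathbf E(\zeta\mid\mathcal G)=(\zeta-\chi z^\varrho)/(1+\chi).$$
This is a centred Lévy process with jumps bounded by $\varrho$. Each of its Fourier coefficients has variance $\chi\sigma_\varrho^2/(1+\chi)$ and fourth moment at most $\sigma_\varrho^2(3\sigma_\varrho^2+2\varrho^2)$. By the Chebyshev inequality,
$$\mathbf P(A_0^c)\le\chi\varrho^2\sigma_\varrho^2/(h-\chi\sigma_\varrho^2)^2 .$$
Lemma 4 now gives, for any $\mathcal G$-measurable $H_j$,
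$$\widetilde{\mathbf E}\sum_{j\le N}(H_j-\zeta_j)^2\ge\mathbf E\sum_{j\le N}(H_j-\zeta_j)^2\mathbf 1_{A_0}\ge NB .$$

Put $X=(\beta_j+\zeta_j)_{j\le N}$ and $\Delta=X-\widetilde{\mathbf E}(X\mid\mathcal G)$. The pairs $(\beta,W)$ and $(\zeta,z)$ remain independent under $\widetilde{\mathbf P}$. Therefore
$$\widetilde{\mathbf E}|\Delta|^2\ge\sum_{j\le N}\frac{d_j}{1+d_j}+NB,\qquad\widetilde{\mathbf E}|\Delta|^4=O(N^2).$$
Under $\widetilde{\mathbf P}$ the noise keeps its law and is independent of $S$. So an estimate whose first $N$ coefficients form the vector $\varepsilon H$ has maximal risk at least $\varepsilon^2\widetilde{\mathbf E}|H-X|^2\mathbf 1_{\{S\in\Theta\}}$. A second application of Lemma 4 completes the proof. □

**Proposition 2** *Let $q\to\infty$, $N\ge q$ and $(N-q)/q^{2/3}\to c\in[0,\infty]$. Then*
$$\liminf\frac{\mathcal R_N(\mathcal C_q)}{q\varepsilon^2}\ge G(4^{1/3}c).$$
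*If $\Pi$ is symmetric, the right side can be replaced by $G(c)$.*

*Proof* By scaling we may take $\varepsilon=1$. Let $X$ be the vector of the first $q$ coefficients of the noise, and let $\mathcal G$ be generated by the next $N-q$.

Write the estimate of $\theta\in\mathbb R^q$ as $y-H(y)$, where $y=\theta+X$ and $H(y)$ is $\mathcal G$-measurable for fixed $y$. Its Bayes risk under the masking prior is
$$(2q^3)^{-q}\int\mathbf E\,|H(y)-X|^2\mathbf 1_{\{|y-X|_\infty\le q^3\}}\,dy\ \ge\ (1-q^{-2})^q\inf_H\mathbf E\,|H-X|^2\mathbf 1_{\{|X|\le q\}}.$$
Here we kept only $|y|_\infty\le q^3-q$, and the infimum is over $\mathcal G$-measurable vectors. By Lemma 1, $|X|^2/q$ is uniformly integrable, and hence so is $|X-\mathbf E(X\mid\mathcal G)|^2/q$. The Brownian part of $X$ is independent of $(z,\mathcal G)$. Thus Lemma 4 yields
$$\mathcal R_N(\mathcal C_q)\ge q+\mathbf E\|Z-\mathbf E(Z\mid\mathcal G)\|_q^2-o(q). \tag{15}$$
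This settles the case $c=\infty$.

Let $c<\infty$. In the notation of Sect. 3.2, we have $M/q\to1$ and $\eta\to\eta_*=\pi\sqrt{c^3/12}$. Suppose that $\Pi$ is symmetric, and fix $\varrho>0$ and an integer $Q$. The finitely many jumps of modulus greater than $\varrho$ can be generated with times and sizes
$$t_i^0+j_i/M\pmod1,\qquad(-1)^{j_i}x_i^0 .$$
Here the $(t_i^0,x_i^0)$ have the original law, and the $j_i$ are independent and uniform on $\{1,\dots,Q\}$.

We enlarge $\mathcal G$ by revealing $z^\varrho$ and all $(t_i^0,x_i^0)$. Only $\mathbf j=(j_i)$ remains unknown, and the observations reduce to
$$g_k+\sum_ix_i^0e^{-2\pi\mathrm ikt_i^0}e^{-2\pi\mathrm i(k-M/2)j_i/M},\qquad k\in J .$$
In the real basis this is a finite Gaussian shift experiment with identity covariance. Squared distances in that basis are twice the sums of squared moduli over $J$. We have $\sum_J(k-M/2)^2=m(m^2-1)/12$, and by Abel summation the cross terms of different jumps are $O(m^2/M^2)$. So the squared distance between the means for $\mathbf j$ and $\mathbf j'$ tends to
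$$\eta_*^2\sum_i(x_i^0)^2(j_i-j_i')^2 .$$
Since $M/q\to1$, the vectors $q^{-1/2}\mathbf u(t_i^0+j/M)$ are asymptotically orthonormal for $\langle\cdot,\cdot\rangle_q$. Therefore
$$q^{-1}\|Z(\mathbf j)-Z(\mathbf j')\|_q^2\to2\sum_i(x_i^0)^2\mathbf 1_{\{j_i\ne j_i'\}}.$$

The conditional Bayes risk is half the mean of $\|Z(\mathbf j)-Z(\mathbf j')\|_q^2$ for two independent draws from the posterior. It depends continuously on these two finite arrays of distances. In the limit experiment one observes $\eta_*|x_i^0|j_i+\mathcal N(0,1)$, independently in $i$. Hence the conditional risk divided by $q$ tends to $\sum_i(x_i^0)^2\Psi_Q(\eta_*|x_i^0|)$, where
$$\Psi_Q(s)=1-\frac1Q\sum_{j=1}^Q\int\frac{\phi^2(u)\,du}{\sum_{j'=1}^Q\phi(u+(j-j')s)} .$$
By dominated convergence, $\Psi_Q(s)\to\Psi(s)$ as $Q\to\infty$ for every $s\ge0$. Apply the Fatou lemma in (15), then let $Q\to\infty$ and $\varrho\to0$. This gives $G(c)$.

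For general $\Pi$ we use the times $t_i^0+2j_i/M$ and the sizes $x_i^0$. This doubles $\eta_*$, that is, it replaces $c$ by $4^{1/3}c$. □

## 8 Properties of the procedures

In this section the signal may vary with the asymptotic parameter, so the bounds obtained are uniform. As in the Appendix, $(t_i,x_i)$ are the jumps of $z$ in decreasing order of modulus, $I_{l(i)}$ is the cell containing $t_i$, and $Z^\nu=\sum_{i\le\nu}x_i\mathbf u(t_i)$.

**Proposition 3** *In the setting of Sect. 3.1, let $N\ge n_*$ and $\sum_{k\in\mathbb Z}b_k^2|f_k|^2=O(N)$. Then*
$$\varepsilon^{-2}\mathcal R(\widehat S,S)\le\sum_k\gamma_k^2+\sum_kb_k^2|f_k|^2+\omega^2\sigma^2N+o(N).$$

*Proof* The weights $w'$, $w''$, $\gamma$, $\gamma(1-\gamma)$ and $\mathbf 1_{\{|k|\le n\}}$ are regular of size $N$ in the sense of the Appendix. By Lemma 2, $\sum_ls_l^2\le C\|Y\|_{w'}^2/N$, which is uniformly integrable by Lemma 1. Since $1-\gamma_k\le b_k$, the normalized loss $N^{-1}\sum_k|\widehat f_k-f_k|^2$ is uniformly integrable too. It therefore suffices to bound it in probability.

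Fix $i$ and suppose $x_i\ne0$. Lemma 3(b) gives $N(\tau_{l(i)}-t_i)=O_P(N^{-1/4})$. For $w\in\{w',w''\}$ the weights are even, so $K_w(u)=1+O(N^2u^2)$. By Lemma 3(a),
$$T_wY(\tau_{l(i)})=x_i+O_P(N^{-1/2}).$$
Thus $I_{l(i)}$ is accepted with probability tending to one, and
$$\|s_{l(i)}\mathbf u(\tau_{l(i)})-x_i\mathbf u(t_i)\|_N^2=o_P(N).$$

Let $\nu\to\infty$ sufficiently slowly. Split $U=U'+U''$, where $U'$ collects the accepted cells containing a nonzero jump with $i\le\nu$. By (21),
$$\|Z-U'\|_N^2=o_P(N). \tag{16}$$

Put $R=f-U''=(Y-U)-g-(Z-U')$. We claim that
$$\langle R,V\rangle_w=o_P(N)\qquad\text{for }V\in\{U',U''\},\ w\in\{w',w''\}. \tag{17}$$
Let $\Sigma_V$ be the sum of $s_l^2$ over the cells in $V$. The acceptance rule gives $\langle Y,V\rangle_w=|w|\Sigma_V+O_P(NL^{-1/2})$. Lemma 2 gives $\langle U,V\rangle_w=|w|\Sigma_V+o_P(N)$ and $\langle g,V\rangle_w=o_P(N)$. Together with (16), this proves (17).

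Since $|w'|/N\to\bar b^2$, the relation (17) for $w'$ implies
$$\|f\|_{w'}^2=\|R\|_{w'}^2+\bar b^2\|U''\|_N^2+o_P(N). \tag{18}$$

For $|k|\le n$ the error is
$$\widehat f-f=\gamma g-(1-\gamma)R-(1-\omega)U''+\omega U'+\gamma(Z-U').$$
The last term is negligible by (16). The other four have norms $O_P(\sqrt N)$, and their pairwise inner products are $o_P(N)$:

- For $(1-\gamma)R$ against $U'$ or $U''$, this is (17) with $w''$.
- For $U'$ against $U''$, and for $\gamma g$ against $U'$, $U''$ or $(1-\gamma)U''$, it is Lemma 2.
- The remaining product $\langle\gamma g,(1-\gamma)f\rangle_N$ is centred with variance $O(N)$.

By (9) and (18),
$$\|(1-\gamma)R\|_N^2+(1-\omega)^2\|U''\|_N^2\le\|f\|_{w'}^2+o_P(N).$$
Moreover, $\|\gamma g\|_N^2=\sum\gamma_k^2+o_P(N)$, and $\|U'\|_N^2=N[z]+o_P(N)$ by (16) and Lemma 1. Finally, $b_k\ge1$ for $|k|>n$, and $\mathbf E[z]=\sigma^2$. The assertion follows. □

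**Proposition 4** *In the setting of Sect. 3.2, let $q\to\infty$, $(N-q)/q^{2/3}\to c\in(0,\infty]$ and $\sum_{|k|>p}|f_k|^2=o(m)$. Then*
$$\limsup\frac{\mathcal R(\check S,S)}{q\varepsilon^2}\le G(c).$$

*Proof* The vector $(g_k)_{|k|\le p}$ is independent of $(Z,U)$. Hence
$$\varepsilon^{-2}\mathcal R(\check S,S)=q+\mathbf E\|Z-U\|_q^2+o(q).$$
Note that $\eta\to\eta_*=\pi\sqrt{c^3/12}\in(0,\infty]$.

*Step 1: position of a peak.* Fix $i$, suppose $x=x_i\ne0$, and write $l=l(i)$ and $u_*=\tau_l-t_i$. With $P=P_i$ from Lemma 3 and $k_0=M/2$,
$$T_wY(t_i+u)=e^{\mathrm i\pi Mu}\big(xK(u)+P(u)\big),\qquad K(u)=\frac{\sin\pi mu}{m\sin\pi u}.$$
By Lemma 3(b), $mu_*=o_P(1)$, and the peak is interior to its cell with probability tending to one. In that case
$$\mathrm{Re}\big[\overline{(xK+P)}\,(xK'+P')\big](u_*)=0 .$$
Put $\mathbf k=-K''(0)=\pi^2(m^2-1)/3$. We have $K'(u_*)=-\mathbf ku_*(1+o_P(1))$. Lemma 3(a) gives $P(u_*)=o_P(1)$, $P'(0)=O_P(\sqrt m)$ and $P'(u_*)-P'(0)=o_P(\sqrt m)$. Therefore
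$$x\mathbf ku_*=\mathrm{Re}\,P'(0)+o_P(\sqrt m),\qquad P'(0)=\frac{2\pi\mathrm i}m\sum_{k\in J}(k-k_0)V_k^ie^{2\pi\mathrm ikt_i}.$$

We split $V^i=Y-x\mathbf u(t_i)$ into its components. Given $z$, the contribution of $g$ to $\mathrm{Re}\,P'(0)$ is $\mathcal N(0,\mathbf k/(2m))$. Averaging over $t_i$, the contribution of $f$ has second moment at most $C\|f\|_w^2=o(m)$. For $\nu\ge i$, that of $Z-Z^\nu$ has second moment at most $Cm\,\mathbf E\sum_{j>\nu}x_j^2$. Each other jump with index at most $\nu$ contributes $O_P(1)$, by Abel summation.

Since $\nu$ is arbitrary, only the Gaussian term matters. As $\sqrt{2m\mathbf k}\sim\eta M$, the variable $\eta M|x|u_*$ converges in law, jointly with $x$, to a standard normal variable $X$ independent of $x$.

*Step 2: loss on one jump.* Step 1 shows that $s_l=|x|+o_P(1)$, and that there is an integer $j_0$ with
$$(-1)^{j_0}=\mathrm{sign}\,x,\qquad\vartheta_l+j_0=Mu_*+o_P(1).$$
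Thus $j_0=O_P(1)$. The candidate with index $j_0$ in $U^l$ has the correct sign and lies within $o_P(1/q)$ of $t_i$. Put
$$\ell_i=q^{-1}\|U^{l(i)}-x_i\mathbf u(t_i)\|_q^2 ,$$
and $\ell_i=0$ if $x_i=0$ or $t_i$ lies in no cell.

If $c=\infty$, then $Mu_*=o_P(1)$ and $\psi_{l,j_0}\to1$ in probability. So $\ell_i=o_P(1)$.

If $c<\infty$, the sequence $(\psi_{l,j_0+j})_j$ converges in law, in the space of summable sequences, to
$$\psi_j=\frac{\phi(X+js)}{\sum_{j'}\phi(X+j's)},\qquad s=\eta_*|x| .$$
Since $M/q\to1$, the candidates are asymptotically orthogonal. Hence $\ell_i$ converges in law to $x^2(1-2\psi_0+\sum_j\psi_j^2)$. The denominator of $\psi_j$ is $s$-periodic in $X$, so a change of variables gives
$$\mathbf E\Big(\sum_j\psi_j^2\,\Big|\,x\Big)=\mathbf E(\psi_0\mid x)=1-\Psi(s).$$

By Lemmas 1 and 2, $\sum_ls_l^2\le C\|Y\|_w^2/m$ is uniformly integrable, and so is $\ell_i\le2s_{l(i)}^2+2x_i^2$. In both cases we obtain
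$$\mathbf E\,\ell_i\to\mathbf E\,x_i^2\Psi(\eta_*|x_i|). \tag{19}$$

*Step 3: the other cells.* Lemmas 1 and 2 give
$$\Big(\sum_ls_l^2\Big)^{1/2}\le(1+o(1))\frac{\|f+Z\|_w}{\sqrt m}+\sqrt L\max_t|T_wg(t)|=[z]^{1/2}+o_P(1).$$
Fix $\nu$. Since $s_{l(i)}\to|x_i|$ for nonzero jumps, the sum of $s_l^2$ over the cells containing no nonzero jump with $i\le\nu$ is at most $\sum_{i>\nu}x_i^2+o_P(1)$.

The candidates lie within $(L+1)/M=o(L^{-2})$ of the peaks. By convexity and Lemma 2, for any set $\mathcal B$ of cells,
$$\Big\|\sum_{l\in\mathcal B}U^l\Big\|_q^2\le(q+CL^3)\sum_{l\in\mathcal B}s_l^2 .$$
In particular, $\|Z-U\|_q^2/q$ is uniformly integrable.

The errors on different jumps are asymptotically orthogonal by (20). Together with (21), this shows that
$$q^{-1/2}\|Z-U\|_q-\Big(\sum_{i\le\nu}\ell_i\Big)^{1/2}\to0$$
in probability, as $q\to\infty$ and then $\nu\to\infty$. By (19),
$$\limsup q^{-1}\mathbf E\|Z-U\|_q^2\le\mathbf E\sum_ix_i^2\Psi(\eta_*|x_i|)=G(c)-1 .\qquad\square$$

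## 9 Proofs

### 9.1 Proof of Theorem 1

Put $\mathbf c=\alpha/((1+\alpha)(2+\alpha))$. Comparing the sums in (4) with integrals, we get
$$\varepsilon^{-2}\mathbf r\sim\mathbf a_*\mathbf c\,n_*^{1+\alpha},\qquad\mathbf D_{*,\varepsilon}\sim(1+\alpha)\mathbf c\,\varepsilon^2n_*,\qquad\varepsilon^2N\sim\Lambda\mathbf D_{*,\varepsilon}.$$
Hence $\sum b_k^2|f_k|^2\le(\mathbf cv^{-\alpha}+o(1))n_*$ uniformly on $\Theta$, and $\sum\gamma_k^2\sim\alpha\mathbf cvn_*$. Proposition 3 bounds the upper limit in the theorem by
$$\frac{v^{-\alpha}+\alpha v}{1+\alpha}+\Lambda\omega^2\sigma^2 .$$
The identity $v^{1+\alpha}+\Lambda\lambda^\alpha h_*=1$ gives $v^{-\alpha}=v+(1+\alpha)\Lambda\bar b^2h_*$. By (9), the bound equals
$$v+\Lambda\big((1-\omega)^2h_*+\omega^2\sigma^2\big)=v+\Lambda\frac{h_*\sigma^2}{h_*+\sigma^2}=F(\lambda,\sigma^2).$$

For the lower bound, let $\chi\sigma_\varrho^2<h<(\Lambda\lambda^\alpha)^{-1}$. Choose $v_0>0$ with $v_0^{1+\alpha}+\Lambda\lambda^\alpha h<1$, and put $d_j=((v_0n_*/j)^{\alpha/2}-1)_+$. Then
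$$\varepsilon^2\sum_{j\le N}a_j(d_j+h)\to\mathbf r(v_0^{1+\alpha}+\Lambda\lambda^\alpha h),\qquad\varepsilon^2\sum_{j\le N}\frac{d_j}{1+d_j}\sim v_0\mathbf D_{*,\varepsilon},$$
and $\varepsilon^2\max_{j\le N}a_j(1+d_j)\le\varepsilon^2a_N\to0$. So (14) holds. Applying Proposition 1 and letting $v_0$ increase, we obtain
$$\liminf_{\varepsilon\to0}\Upsilon_\varepsilon(N)\ge(1-\Lambda\lambda^\alpha h)^{\frac1{1+\alpha}}+\Lambda B. \tag{$*$}$$

If $h_*=0$, the assertion is (7). Otherwise take $h=h_*$, and fix $\chi<h_*/\sigma^2$ close to $h_*/\sigma^2$. If $\Pi$ is carried by $[-\varrho,\varrho]$, then $\sigma_\varrho=\sigma$, and $B\to\sigma^2\chi/(1+\chi)$ as $\varrho\to0$. Thus the right side of $(*)$ can be made larger than $F-\delta$. □

### 9.2 Proof of Theorem 2

If $\lambda\ge\lambda_*$, then $F=1$, and we apply Theorem 1 and (7).

Let $\iota=\lambda^\alpha/(1+\alpha)<1$. Fix $\chi>0$ with $\iota(1+\chi)^2<1$, and take $h=\chi(1+\chi)\sigma_\varrho^2$. By $\mathbf B_2$) there is a sequence $\varrho\to0$ along which $\varrho/\sigma_\varrho\to0$. Along it $\sigma_\varrho\to0$, and the right side of $(*)$ equals
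$$1+\Lambda\sigma_\varrho^2\Big(\frac\chi{1+\chi}-\iota\chi(1+\chi)+o(1)\Big).$$
This exceeds one for some $\varrho$. □

### 9.3 Proof of Theorem 5

The lower bounds follow from Proposition 2, because $\mathcal C_q\subset\mathcal S_q$. For $c>0$ the upper bound is Proposition 4. For $c=0$ we use the estimate $\sum_{j\le q}\widehat\theta_j\varphi_j$, whose risk is $(1+\sigma^2)q\varepsilon^2$. □

### 9.4 Proof of Theorems 3 and 4

For $0\le l<k$ we have $\alpha lk^{\alpha-1}\le k^\alpha-(k-l)^\alpha\le lk^{\alpha-1}$. Hence both sums
$$\sum_{j\le k}\sqrt{a_j/a_k},\qquad\sum_{j\le k}\sqrt{a_j/a_k}\,\big(1-\sqrt{a_j/a_k}\big)$$
are of exact order $k^{1-\alpha}$. Since $a_{k+1}/a_k\to1$, the definitions (4) give
$$\varepsilon^2a_{n_*}\asymp n_*^{\alpha-1},\qquad\mathbf D_{*,\varepsilon}\sim\varepsilon^2n_* .$$

*Upper bounds.* Uniformly on $\Theta$,
$$\sum_{|k|>p}|f_k|^2\le\frac{\mathbf r}{\varepsilon^2a_{n_*}}=O(n_*^{1-\alpha}).$$
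This is $o(m)$ under (12), and also in Theorem 4 when $c>0$. Proposition 4 and (7) then give the first assertion of Theorem 3 and the upper bound in Theorem 4. For $c=0$ we again use $\sum_{j\le q}\widehat\theta_j\varphi_j$.

*Lower bounds for $\alpha>1/3$.* Let $q_0$ be the largest odd integer not exceeding $n_*-4(\kappa\alpha)^{-1}n_*^{1-\alpha}\ln n_*$. Then $a_{q_0}\le n_*^{-8}a_{n_*}$, so $\mathcal C_{q_0}\subset\Theta$ for small $\varepsilon$. Since $n_*-q_0=o(n_*^{2/3})$, we have $(N-q_0)/q_0^{2/3}\to c$. Proposition 2 completes the proof of Theorem 4. If (12) fails, then $c$ is finite along a subsequence, and (3) fails.

*Lower bound for $\alpha\le1/3$.* If (12) fails, then $N-n_*=O(n_*^{1-\alpha})$ along a subsequence. Along it $a_N=O(a_{n_*})$, so
$$\varepsilon^2a_N\to0,\qquad\varepsilon^2\sum_{j\le N}a_j=O(1).$$
Take $d_j=n_*\mathbf 1_{\{j\le q_0\}}$, with $q_0$ as above. Then $\varepsilon^2\sum a_jd_j\to0$ and $\sum d_j/(1+d_j)\sim n_*$. Thus (14) holds for a small fixed $h>0$. With $\chi=1$ and $\varrho$ small enough, we have $h>\sigma_\varrho^2$, and $B>0$ by $\mathbf B_1$). Proposition 1 gives $\liminf\Upsilon_\varepsilon(N)\ge1+B$ along the subsequence. □

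## 10 Conclusion

A fixed jump component can be removed at no first order cost from finitely many Fourier coefficients, without knowing its law. For power ellipses the required band is a constant factor wider than the Pinsker band. For exponential ellipses and multi-path channels a sublinear extension suffices, and we have found its exact order.

Some constants remain undetermined. Below the threshold $\lambda_*$, the constant $F$ is exact for the least favourable Lévy measures of a given variance, but we do not compute the limit for each individual measure. In the critical window we identify the limit only for symmetric $\Pi$ and, in the case (6), only for $\alpha>1/3$. The procedures use the parameters of the ellipse, and adaptation to them is not considered.

## Appendix: Auxiliary results

### Regular weights

A family of weights $w\ge0$, indexed by $m\to\infty$, is *regular of size $m$* if, for some constant $C$:

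- $w$ vanishes outside an interval of at most $Cm$ integers;
- $\sum_k|w_{k+1}-w_k|\le C$;
- $w_k\ge1/C$ on an interval of at least $m/C$ integers.

Then $|w|\asymp m$. Put $K_w(t)=|w|^{-1}\sum_kw_ke^{2\pi\mathrm ikt}$, so that $T_w\mathbf u(t')(t)=K_w(t-t')$. For $|t|\le1/2$, with another constant $C$,
$$|K_w(t)|\le\frac C{m|t|},\qquad1-|K_w(t)|\ge C^{-1}\min(m^2t^2,1). \tag{20}$$
The first bound is Abel summation. The second holds for the Dirichlet kernel. It extends to $w$ by writing $w$ as a multiple of the indicator of the interval in the third condition plus non-negative weights.

**Lemma 1** *Let $z$ be any centred pure jump Lévy process with variance $\sigma^2<\infty$. For finitely supported weights $w$,*
$$\mathbf E\big(\|Z\|_w^2-|w|[z]\big)^2\le2\sigma^4\sum_kw_k^2 .$$
*In particular, for regular weights $\|Z\|_w^2/|w|$ is uniformly integrable and tends to $[z]$ in probability.*

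*Proof* By the Itô formula, the difference equals
$$2\int_0^1\int_0^{t-}\sum_kw_k\cos(2\pi k(t-s))\,dz_s\,dz_t .$$
Apply the Itô isometry twice, and then the Parseval identity. □

**Lemma 2** *Let $w$ be regular of size $m$, and let $\tau_1,\dots,\tau_{L'}$ be points on the circle $\mathbb R/\mathbb Z$ at mutual distances at least $L'^{-2}/2$. Then their Gram matrix $(\langle\mathbf u(\tau_l),\mathbf u(\tau_{l'})\rangle_w)$ differs from $|w|$ times the identity by at most $CL'^3$ in operator norm. Moreover, for the cells of Sect. 3 and every vector $V$,*
$$|w|\sum_{l\le L}\max_{I_l}|T_wV|^2\le(1+o(1))\|V\|_w^2,\qquad L\,\mathbf E\max_t|T_wg(t)|^2\to0 .$$

*Proof* By (20), the off-diagonal entries are $O(L'^2)$, which gives the first claim. Since $L^3=o(m)$, the Bessel inequality for this Gram matrix gives the second.

The polynomial $(T_wg)^2$ has $O(m)$ frequencies. By the Cauchy–Schwarz inequality, $\max|T_wg|^4\le Cm\int_0^1|T_wg|^4$. Each value $T_wg(t)$ is centred Gaussian with variance $O(1/m)$. Thus $\mathbf E\max|T_wg|^2=O(m^{-1/2})$. □

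### Behaviour near a jump

Order the jump sizes $x_1,x_2,\dots$ by decreasing modulus, breaking ties at random and adding zeros if there are finitely many. Their times $t_i$ can be taken independent, uniform on $[0,1]$, and independent of the sizes and of $W$. In particular, $V^i=Y-x_i\mathbf u(t_i)$ is independent of $t_i$.

For $k\ne0$ we have $\mathbf E|Z_k-Z_k^\nu|^2=\mathbf E\sum_{i>\nu}x_i^2$, which tends to zero as $\nu\to\infty$. The term $k=0$ does not depend on $m$. Hence, for regular weights and $\delta>0$,
$$\lim_{\nu\to\infty}\limsup_{m\to\infty}\mathbf P\big(\|Z-Z^\nu\|_w^2>\delta m\big)=0. \tag{21}$$

**Lemma 3** *Let $w$ be regular of size $m$, and fix $i$.*

*(a) Suppose $\sum_kw_k^2|f_k|^2=O(m)$, and let the real number $k_0$ be within $O(m)$ of the support of $w$. Then $P_i(u)=e^{-2\pi\mathrm ik_0u}T_wV^i(t_i+u)$ satisfies*
$$\max_{|u|\le1/m}|P_i^{(r)}(u)|=O_P(m^{r-1/2}),\qquad r=0,1,2 .$$

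*(b) Suppose $\|f\|_w^2=O(m)$. With probability tending to one, $t_i$ lies in a cell $I_{l(i)}$, farther than $1/m$ from its ends. On $\{x_i\ne0\}$, the $w$-peak satisfies $m(\tau_{l(i)}-t_i)=O_P(m^{-1/4})$.*

*Proof* (a) Averaging over $t_i$ and using the Parseval identity, we get for every $u$ and $r\le3$
$$\mathbf E\big(|P_i^{(r)}(u)|^2\mid V^i\big)\le Cm^{2r-2}\sum_kw_k^2|V_k^i|^2=O_P(m^{2r-1}).$$
It remains to apply to $H=P_i^{(r)}$ the Sobolev inequality
$$\max_{|u|\le1/m}|H(u)|^2\le C\int_{-1/m}^{1/m}\big(m|H|^2+m^{-1}|H'|^2\big)du .$$

(b) The excluded values of $t_i$ have measure at most $L^{-1}+2L/m\to0$. We next show that $\max_{I_{l(i)}}|T_wV^i|=o_P(1)$, treating the components of $V^i$ separately.

- For $g$ this is Lemma 2.
- By the same lemma, $|T_wf|$ exceeds $\delta$ on at most $C\delta^{-2}$ non-random cells. The point $t_i$ falls in one of them with probability $O(\delta^{-2}/L)$.
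- Each jump with index $j\le\nu$, $j\ne i$, contributes $O_P(1/m)$ by (20).
- The remainder is at most $\|Z-Z^\nu\|_w/\sqrt{|w|}$, which is controlled by (21).

Put $u_*=\tau_{l(i)}-t_i$. Comparing the values of $|T_wY|$ at the peak and at $t_i$ gives
$$|x_i|\,(1-|K_w(u_*)|)\le|P_i(0)|+|P_i(u_*)| .$$
The right side is $o_P(1)$, so $mu_*=o_P(1)$ by (20). By (a), the right side is then $O_P(m^{-1/2})$. A second use of (20) gives the rate. □

### Restriction of a Bayes risk to an event

**Lemma 4** *Let $X$ be a square integrable random vector, $\mathcal G$ a σ-field and $\Delta=X-\mathbf E(X\mid\mathcal G)$. For every event $A$ and every $\mathcal G$-measurable $H$,*
$$\mathbf E|H-X|^2\mathbf 1_A\ge\mathbf E|\Delta|^2-\mathbf E\big(|\Delta|^2+\mathbf E(|\Delta|^2\mid\mathcal G)\big)\mathbf 1_{A^c}.$$
*The subtracted term is at most $2\sqrt{\mathbf E|\Delta|^4\,\mathbf P(A^c)}$. It is $o(N)$ if $|\Delta|^2/N$ is uniformly integrable and $\mathbf P(A)\to1$.*

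*Proof* Put $\mathbf p=\mathbf P(A\mid\mathcal G)$ and $\mathbf m=\mathbf E(\Delta\mathbf 1_A\mid\mathcal G)=-\mathbf E(\Delta\mathbf 1_{A^c}\mid\mathcal G)$. Minimizing over $H$, with the convention $0/0=0$, gives
$$\mathbf E(|H-X|^2\mathbf 1_A\mid\mathcal G)\ge\mathbf E(|\Delta|^2\mathbf 1_A\mid\mathcal G)-|\mathbf m|^2/\mathbf p .$$
Applying the Cauchy–Schwarz inequality to each of the two expressions for $\mathbf m$, we find
$$\frac{|\mathbf m|^2}{\mathbf p}=|\mathbf m|^2+(1-\mathbf p)\frac{|\mathbf m|^2}{\mathbf p}\le(1-\mathbf p)\,\mathbf E(|\Delta|^2\mid\mathcal G).$$
Taking expectations proves the inequality. The last two assertions hold because conditional expectation contracts the $L_2$ norm and preserves uniform integrability. □
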